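\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}

\title{A Short Greedy Proof for Fair Submodular Maximization\\
over a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a monotone submodular function under a budget,
with lower and upper bounds on the number of elements chosen from each group.
Li, Xu, Yang and Zhang gave a randomized
$(\frac12(1-1/\eu)-\epsilon)$-approximation for a constant number of groups.
Their proof rests on continuous greedy and dependent rounding.

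We give a short, elementary proof of a stronger statement. A deterministic
greedy algorithm achieves the ratio $\frac13>\frac12(1-1/\eu)$ for any number
of groups. The analysis applies one exchange inequality twice and uses no
outside result.
\end{abstract}

\section{Introduction}

Many selection tasks, from data summarization to committee elections, ask for
a set that maximizes a submodular function. When the candidates belong to
different groups, a set of high value may represent some groups poorly. Celis,
Huang and Vishnoi~\cite{CHV18} addressed this by prescribing a range for the
number of elements taken from each group. Cui et al.~\cite{CHTLL24} combined
such ranges with a knapsack constraint and gave a streaming algorithm that
meets the ranges approximately.

Li, Xu, Yang and Zhang~\cite{LXYZ25} showed that both constraints can be met
exactly. Their main theorem states that, for a constant number of groups and
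any $\epsilon>0$, a polynomial-time algorithm attains the ratio
$\frac12(1-1/\eu)-\epsilon$ with probability at least $1-1/\eu-1/\eu^2$. They
asked whether a non-trivial ratio is possible when the number of groups is
unbounded. This paper gives a simpler proof of their theorem, and the same
proof answers their question.

\subsection{Problem Definition and Challenges}

An instance of \emph{fair knapsack-constrained submodular maximization} (FKSM)
has a set $E$ of $n$ elements, partitioned into groups $G_1,\dots,G_k$, and a
monotone submodular function $f:2^E\to\mathbb{R}_{\ge0}$ given by a value
oracle. It also specifies rational weights $w_e\ge0$, a rational budget $B$,
and a range $(l_i,u_i]$ for each group. A set $S$ is \emph{fair} if
$l_i<|S\cap G_i|\le u_i$ for all $i$. It is \emph{feasible} if it is fair and
$w(S):=\sum_{e\in S}w_e\le B$. We assume that a feasible set exists, and write
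$\opt$ for the largest value of $f$ on a feasible set.

The difficulty is that feasible sets are not closed under taking subsets. An
algorithm that exceeds the budget cannot just drop an element, because this
may break a lower bound. An algorithm that stays within the budget may have
too little left to reach the lower bounds.

\subsection{Our Techniques and Results}

\begin{theorem}\label{thm:main}
For any number of groups, FKSM has a deterministic polynomial-time algorithm
that makes $O(n^4)$ oracle queries and returns a feasible set of value at
least $\opt/3$.
\end{theorem}

Since $\eu<3$, we have $\frac12(1-1/\eu)<\frac13$. Hence
Theorem~\ref{thm:main} implies the main theorem of~\cite{LXYZ25}, with success
probability $1$.

The proof in~\cite{LXYZ25} guesses two numbers for every group, splits the
groups, and modifies the weights to obtain an instance without lower bounds.
It solves that instance with the algorithm of Chekuri, Vondr\'ak and
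Zenklusen~\cite{CVZ09}, which needs the multilinear extension, continuous
greedy, dependent rounding and concentration bounds. Finally, it converts the
solution back.

We guess one element and one integer in total. We then run a \emph{priced
greedy} algorithm, which ignores the budget and instead pays a fixed price for
each unit of weight. Every prefix of the greedy sequence is completed to a
fair set with the lightest available elements. One of these completions is
feasible and has value at least $\opt/3$.

\subsection{Other Related Works}

The closest work is~\cite{LXYZ25}, from which we take the idea of reserving
budget for the lightest elements of each group. Our other ingredients also
have precedents. The exchange argument is that of Fisher, Nemhauser and
Wolsey~\cite{FNW78} for the greedy algorithm over a matroid. Nikolakaki, Ene
and Terzi~\cite{NET21} select greedily by gain minus a multiple of cost, in a
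problem where cost is part of the objective. Badanidiyuru and
Vondr\'ak~\cite{BV14} guess a density threshold proportional to $\opt$ and
divide the analysis according to whether the budget overflows. Guessing
valuable elements to pay for the overflowing one follows~\cite{KMN99,S04}.
Extendable sets were used for fairness constraints by El Halabi et
al.~\cite{HMNTT20}, and padding with dummy elements is standard. What we add is
that the exchange argument, applied to the lightest fair set as well as to the
optimum, controls the cost of meeting the lower bounds.

Without lower bounds, FKSM has one matroid and one knapsack constraint. For
that problem, the ratio $1-1/\eu-\epsilon$ is achieved in~\cite{CVZ09}, and
Sarpatwar, Schieber and Shachnai~\cite{SSS19} obtain $(1-\eu^{-2})/2$ by local
search. Recently, Inamdar~\cite{I26} sketched a
$(1-1/\eu-\epsilon)$-approximation for sets of a prescribed size under matroid
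constraints and one knapsack, in time exponential in that size. For fairness
combined with a matroid in place of the knapsack, see~\cite{CRSVZ26,MST26}.

\subsection{Roadmap}

Section~\ref{sec:pre} replaces the ranges by exact quotas, and
Section~\ref{sec:greedy} proves Theorem~\ref{thm:main}.
Section~\ref{sec:further}, which that proof does not use, shows how to reach
$1-1/\eu-\epsilon$ if one is willing to call the algorithm of~\cite{CVZ09}.
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Write $S+e:=S\cup\{e\}$ and $f(e\mid S):=f(S+e)-f(S)$. Monotonicity and
submodularity say that $f(e\mid S)\ge f(e\mid T)\ge0$ whenever $S\subseteq T$.
After clearing denominators, we may assume that $B$ and all weights are
integers.

Let $a_i$ and $b_i$ be the smallest and largest integers in
$(l_i,u_i]\cap[0,|G_i|]$. Add to $G_i$ exactly $b_i-a_i$ dummy elements, which
have weight $0$ and are ignored by $f$. Any $b_i$ elements of the enlarged
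group include between $a_i$ and $b_i$ original ones. Conversely, any choice of
between $a_i$ and $b_i$ original elements can be padded with dummies to size
$b_i$. Dummies affect neither weight nor value, so from now on we may assume
that
\[
S\text{ is fair}\iff |S\cap G_i|=b_i\text{ for every }i.
\]
The ground set now has at most $2n$ elements, and all fair sets have size
$m:=\sum_i b_i\le n$. We assume $m\ge1$, as otherwise $\emptyset$ is the only
solution.

\begin{definition}[Lightest Completion]
A set $S$ is \emph{extendable} if it is contained in a fair set. In that case,
$C(S)$ is obtained by adding to $S$ the $b_i-|S\cap G_i|$ lightest elements of
$G_i\setminus S$ for every $i$, with ties broken in a fixed order. Thus $C(S)$
is a fair superset of $S$ of minimum weight.
\end{definition}

\section{Priced Greedy}\label{sec:greedy}

This section proves Theorem~\ref{thm:main}. Fix an optimal solution $O$. We
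run Algorithm~\ref{alg:greedy} for every $p\in E$ and $t\in\{1,\dots,m\}$ and
keep the best output. Every output is feasible, so it suffices to analyze the
following choice.

\begin{itemize}
\item The element $p$ maximizes $f(\{p\})$ over $O$. Put $v:=f(\{p\})$.
Deleting all elements $e$ with $f(\{e\})>v$ leaves $O$ intact. From now on we
work with the remaining elements, whose marginal values are all at most $v$.
\item The integer $t$ is the least positive one with $tv\ge\opt/3$.
Submodularity gives $\opt\le mv$, so $t$ exists and $t\le m$. By minimality,
\begin{equation}\label{eq:t}
\opt/3\;\le\;tv\;\le\;\opt/3+v.
\end{equation}
\end{itemize}
This run does not stop in line~\ref{line:stop}, because $O$ is feasible and
contains $p$.

\begin{algorithm}[htb]
\caption{Priced Greedy}\label{alg:greedy}
\begin{algorithmic}[1]
\Require An instance with exact quotas, an element $p$ and a positive
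integer $t$.
\State Set $v\gets f(\{p\})$ and delete every element $e$ with $f(\{e\})>v$.
\State If $\{p\}$ is not extendable or $w(C(\{p\}))>B$, stop without
output.\label{line:stop}
\State Set $L\gets C(\{p\})$ and $\lambda\gets tv/(B+1-w(L))$.
\State Set $s_1\gets p$ and $S_1\gets\{p\}$.
\For{$j=2,\dots,m$}
\State Let $s_j$ maximize $f(e\mid S_{j-1})-\lambda w_e$ over all
$e\notin S_{j-1}$ with $S_{j-1}+e$ extendable.
\State Set $S_j\gets S_{j-1}+s_j$. \Comment{even if the maximum is negative}
\EndFor
\State \Return the most valuable set of weight at most $B$ among
$C(S_1),\dots,C(S_m)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithmic Intuition.}
Once $p$ is chosen, the weight $w(L)$ is unavoidable. The price $\lambda\ge0$
makes the rest of the budget worth about $\opt/3$. If some completion
overflows, the greedy algorithm has bought all of this spare budget, and it
does so only for at least that much value. If none overflows, the usual
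factor-$2$ analysis of the greedy algorithm applies, up to the price of the
spare budget. The next lemma makes both statements precise.

\begin{lemma}\label{lem:greedy}
The greedy sets have the following two properties.
\begin{enumerate}
\item[(a)] Value for Weight:
$f(S_j)\ge v+\lambda\bigl(w(C(S_j))-w(L)\bigr)$ for $j=1,\dots,m$.
\item[(b)] Comparison with the Optimum:
$2f(S_m)\ge \opt+v-\lambda\bigl(w(O)-w(L)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be any fair set containing $p$. The set $S_m$ is extendable and has
size $m$, so it is fair too. We can therefore list $X$ as $x_1,\dots,x_m$ so
that $x_r$ is in the same group as $s_r$, and $x_r=s_r$ whenever $s_r\in X$.
Then $x_1=p$, and $x_r=s_q$ is possible only for $q=r$. Hence each set
\[
X_j:=\{s_1,\dots,s_j,x_{j+1},\dots,x_m\}
\]
has $m$ distinct elements and is fair.

For $r\ge2$ we have $x_r\notin S_{r-1}$ and $S_{r-1}+x_r\subseteq X_{r-1}$. So
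$x_r$ was a candidate when $s_r$ was chosen, which gives
\[
f(s_r\mid S_{r-1})\;\ge\;f(x_r\mid S_{r-1})+\lambda(w_{s_r}-w_{x_r}).
\]
Summing over $r=2,\dots,j$ yields
\begin{equation}\label{eq:exchange}
f(S_j)-v\;\ge\;\sum_{r=2}^{j}f(x_r\mid S_{r-1})
+\lambda\bigl(w(X_j)-w(X)\bigr).
\end{equation}

For (a), take $X=L$ in~\eqref{eq:exchange}. The sum is nonnegative, and
$w(X_j)\ge w(C(S_j))$ because $X_j$ is a fair superset of $S_j$.

For (b), take $X=O$ and $j=m$. We have $w(X_m)\ge w(L)$ because $X_m$ is a
fair set containing $p$. Since $x_1\in S_m$, submodularity and monotonicity
give
\[
\sum_{r=2}^{m}f(x_r\mid S_{r-1})\;\ge\;\sum_{r=2}^{m}f(x_r\mid S_m)
\;\ge\;f(O\cup S_m)-f(S_m)\;\ge\;\opt-f(S_m).
\]
Substituting these two bounds into~\eqref{eq:exchange} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $w(C(S_j))>B$ for some $j$, and take the least such $j$.
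Since $C(S_1)=L$ is feasible, $j\ge2$ and $C(S_{j-1})$ is feasible. By
integrality $w(C(S_j))\ge B+1$, so Lemma~\ref{lem:greedy}(a) gives
$f(S_j)\ge v+tv$. Marginal values are at most $v$, so by~\eqref{eq:t},
\[
f(C(S_{j-1}))\;\ge\;f(S_{j-1})\;\ge\;f(S_j)-v\;\ge\;tv\;\ge\;\opt/3.
\]

Otherwise $S_m=C(S_m)$ is feasible. From $w(O)\le B$ we get
$\lambda(w(O)-w(L))\le tv$. Lemma~\ref{lem:greedy}(b) and~\eqref{eq:t} now give
\[
2f(S_m)\;\ge\;\opt+v-tv\;\ge\;\tfrac23\,\opt.
\]

In both cases the output has value at least $\opt/3$. There are at most $2n^2$
pairs $(p,t)$, and each run takes polynomial time and $O(n^2)$ oracle queries.
\end{proof}

\section{Further Discussion}\label{sec:further}

Li et al.~\cite{LXYZ25} also obtain the expected ratio $1-1/\eu-\epsilon$ when
one of the two constraints need only hold in expectation. Measuring weight
relative to a lightest fair set shows that no relaxation is necessary. For
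this supplement we use the following result.

\begin{lemma}[{\cite[Theorem~5.1]{CVZ09}}]\label{lem:cvz}
Consider maximizing a nonnegative monotone submodular function over the
independent sets of a matroid, subject to one knapsack constraint with
nonnegative costs and positive capacity. For every fixed $\epsilon>0$, a
randomized polynomial-time algorithm finds a $(1-1/\eu-\epsilon)$-approximate
solution with constant positive probability.
\end{lemma}

\begin{proposition}\label{prop:tight}
For every fixed $\epsilon>0$ and any number of groups, FKSM has a randomized
polynomial-time algorithm whose output is always feasible and has expected
value at least $(1-1/\eu-\epsilon)\opt$.
\end{proposition}

\begin{proof}
Take the instance with exact quotas, with no elements deleted, and let
$L_0:=C(\emptyset)$. A \emph{swap} is a pair $(\ell,e)$ of elements of one
group such that $\ell\in L_0$ and either $e=\ell$ or $e\notin L_0$. Its cost is
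$c(\ell,e):=w_e-w_\ell$, a nonnegative integer. Call a set $P$ of swaps
\emph{admissible} if its first coordinates are distinct and
$c(P)\le B-w(L_0)$. The first condition is a partition matroid. By
integrality, the second is a knapsack constraint with positive capacity
$B-w(L_0)+\frac12$. The function $g(P):=f(\{e:(\ell,e)\in P\})$ is
nonnegative, monotone and submodular.

For an optimal solution $O$, choose a group-preserving bijection
$\pi:L_0\to O$ that fixes every element of $L_0\cap O$. The swaps
$(\ell,\pi(\ell))$ have total cost $w(O)-w(L_0)$, so they form an admissible
set of value $\opt$.

Conversely, let $P$ be admissible. Keep just one swap for each second
coordinate that occurs. This preserves $g(P)$ and does not increase $c(P)$.
Now replace $\ell$ by $e$ in $L_0$ for every remaining swap $(\ell,e)$. The
result is a fair set of weight $w(L_0)+c(P)\le B$ and value at least $g(P)$.

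Apply Lemma~\ref{lem:cvz} to $g$ with accuracy $\epsilon/2$, and repeat
$O(\log(1/\epsilon))$ times so that the failure probability is at most
$\epsilon/2$. Convert the best admissible set found, or return $L_0$ if none
is found.
\end{proof}

\section{Conclusion}\label{sec:con}

Comparing one greedy sequence with two fair sets, the lightest and the
optimal, gives a deterministic $\frac13$-approximation for FKSM with any
number of groups. It would be interesting to know whether an argument of
similar length can reach the ratio of Proposition~\ref{prop:tight} without a
continuous relaxation.

\end{document}
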